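# On the complexity of perturbed steepest descent for nonconvex functions with Lipschitz third derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a perturbed steepest descent method attains the optimal complexity exponent of first-order methods, up to an arbitrarily small loss, on nonconvex functions that are bounded below and have Lipschitz continuous gradients and third derivatives. For every $\tau>0$, it reaches a point with gradient norm at most $\epsilon$ after an expected $O(\epsilon^{-5/3-\tau})$ evaluations. The smallest Hessian eigenvalue there is at least a constant multiple of $-\epsilon^{2/3}$. The best exponent previously obtained from the choice of stepsizes is $7/4$.

The method has no momentum, and its random stepsizes depend on the function only through the two Lipschitz constants. Unlike the classical method, it occasionally takes a negative stepsize, adds a tiny isotropic random perturbation, and returns to its best point. The bound does not depend on the dimension, provided the latter is below $\exp(\epsilon^{-c})$ for some $c=c(\tau)>0$. For convex functions with the same smoothness and bounded level sets, a deterministic variant with positive stepsizes reaches objective accuracy $\epsilon$ in $O(\epsilon^{-2/3-\tau})$ evaluations.

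## 1 Introduction

We are concerned with the number of evaluations that the iteration

$$x_{k+1}=x_k-h_k\,g(x_k),\qquad g=\nabla f, \tag{1.1}$$

needs to find a point where $\|g(x)\|\le\epsilon$, when $f:\mathbb R^n\to\mathbb R$ is smooth, bounded below and possibly nonconvex.

Cartis, Gould and Toint (2010) proved that the classical $O(\epsilon^{-2})$ bound for steepest descent is essentially sharp, and that Newton's method can be equally slow. Their example for steepest descent has a Lipschitz gradient but not a Lipschitz Hessian. They therefore left open the possibility, which they thought unlikely, that steepest descent does better on smoother functions.

For general first-order methods the effect of smoothness is now understood. Carmon, Duchi, Hinder and Sidford (2017) used momentum and steps along directions of negative curvature to obtain $O(\epsilon^{-7/4}|\log\epsilon|)$ evaluations for Lipschitz Hessians, and $O(\epsilon^{-5/3}|\log\epsilon|)$ for Lipschitz third derivatives. Xiong, Jerad and Cartis (2026) gave a parameter-free method with the latter bound. D. Zhou (2026) showed that deterministic methods cannot improve either exponent, and that smoothness beyond third order does not help. H. Zhou, Sugiyama and Suzuki (2026) proved lower bounds with these exponents for randomized methods, in dimension polynomial in $1/\epsilon$.

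For (1.1) itself, Liu, Zeng and Zhang (2026) and He and Jiang (2026) recently reached the exponent $7/4$ for Lipschitz Hessians by adapting Chebyshev stepsizes, the latter without a logarithmic factor. These are the results closest to ours. To our knowledge, no exponent below $7/4$ has been obtained from stepsizes, however smooth the function.

The purpose of this paper is to obtain the exponent $5/3+\tau$ for every $\tau>0$, under Lipschitz continuity of the gradient and third derivative (Theorem 4.1). Our method runs (1.1) in rounds of about $\epsilon^{-1/3}$ steps, with random stepsizes drawn in advance, and restarts from the best point after each round. This is a watchdog strategy in the sense of Chamberlain, Powell, Lemaréchal and Pedersen (1982), and all discarded evaluations are counted.A bounded number of times per round, the method also takes a long step of random sign and adds a random perturbation. The size of the perturbation may be any power $\epsilon^r$ with $r\ge2$, provided $\epsilon$ is small enough relative to $\log n$. Some departure from (1.1) is unavoidable for the second-order guarantee that we prove, since (1.1) cannot leave a saddle point. We do not know whether the perturbations and negative steps are needed when only a small gradient is sought. The $7/4$ results above do not use them.

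The difficulty is as follows. To achieve the exponent $5/3$, one must travel a distance of about $\epsilon^{1/3}$ while resolving curvatures as small as $\epsilon^{2/3}$. Over that distance the Hessian may change by $\epsilon^{1/3}$, so $f$ cannot be treated as a quadratic with a small additive error in its Hessian. We use two ideas.

1. We build stepsizes that remain stable under arbitrary small *relative* changes of the Hessian.
2. If the Hessian undergoes a larger relative change along some step, then prolonging that step forwards or backwards either reduces $f$ substantially or exposes a much more negative eigenvalue. The second outcome can repeat only a bounded number of times.

Several ingredients are borrowed. The ordering in Lemma 2.1 is of the type introduced by Lebedev and Finogenov (1971), and bounds on its partial products are due to them and to Agarwal, Goel and Zhang (2021). He and Jiang (2026) also surround long steps with shorter sequences. Trying both signs to neutralize a cubic term is the device of Carmon et al. (2017), and negative stepsizes were used for min-max problems by Shugart and Altschuler (2025). Relative changes of the Hessian underlie self-concordance (Nesterov and Nemirovskii, 1994). The comparison of two perturbed trajectories in Section 4 follows Jin, Ge, Netrapalli, Kakade and Jordan (2017). All the statements that we need are proved below.

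Section 2 constructs the stepsizes and Section 3 establishes their stability. Section 4 contains the algorithm and its complexity analysis. Section 5 treats convex functions, and Section 6 concludes.

## 2 A nested sequence of Chebyshev stepsizes

Fix $\tau>0$ and set

$$M=\max\big[101,\;1+\lceil 67/\tau\rceil\big],\qquad J=M^2,\qquad c=\frac1{3J-3}.$$

Let $b$ be the smallest power of two with $2b^{2-2J}\le\epsilon^{2/3}$, so that

$$\epsilon^{-c}\le b\le4\epsilon^{-c}. \tag{2.1}$$

*Throughout, $\epsilon$ is below a threshold depending only on $\tau$.* We may therefore absorb into a factor $b$ any quantity bounded by a power of $\log b$ times a constant, both depending only on $\tau$. We make no attempt to optimize constants.

Let $q=O(J\log b)$ be the smallest integer with $(4/5)^q\le b^{-6J}$, and define

$$a=q(b-1)+1,\qquad \mu_j=b^{2-2j},\qquad\lambda_j=q\mu_j\qquad(0\le j\le J).$$

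In particular, $\mu_1=1$, $\lambda_0\ge1$ and $2\mu_J\le\epsilon^{2/3}$.

A *word* is a finite sequence of stepsizes, and a *segment* of a word is a set of consecutive entries. Juxtaposition denotes concatenation. The polynomial of a word $U$ is $P_U(\lambda)=\prod_{h\in U}(1-h\lambda)$.

**Lemma 2.1.** *There is a word $F$ with $b-1$ entries in $[1,b^2/4]$, the first equal to $1$, whose sum is $(b^2-1)/3$. For $\lambda\in[0,1]$ it satisfies*

$$0\le P_F(\lambda)\le\frac{1}{1+b^2\lambda/4},\qquad |P_U(\lambda)|\le b^2\ \text{ for every segment $U$ of $F^q$.}$$

*Proof.* Let $\phi_0=\lambda$ and $\phi_{l+1}=4\phi_l(1-\phi_l)$, so that $\phi_l\in[0,1]$. For $s\ge1$ put $s^\pm=2s\pm2\sqrt{s^2-s}$. Then $s^++s^-=s^+s^-=4s$ and $1<s^-\le2\le s^+$. Define

$$C(0,s)=(s),\qquad C(l+1,s)=C(l,s^+)\,C(l,s^-).$$

By induction, $C(l,s)$ has $2^l$ entries, each at least $1$, with sum $4^ls$, and its polynomial is $1-s\phi_l$. This polynomial has modulus at most $\max[1,s-1]$. Every proper final segment of $C(l,s)$ is a concatenation of words $C(l',s')$ with $s'\le2$, so its polynomial has modulus at most $1$.

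We claim that $|P_U|\le4^ls$ for every segment $U$ of $C(l,s)$. This is clear for $l=0$. A segment of $C(l+1,s)$ that lies in one half is covered by induction. A segment that meets both halves has $|P_U|\le(s^+-1)4^ls^-=4^ls^+\le4^{l+1}s$. The claim follows.

Write $b=2^r$ and take $F=C(0,1)C(1,1)\cdots C(r-1,1)$. Put $p_l=\prod_{i<l}(1-\phi_i)\in[0,1]$. Then $\phi_l=4^l\lambda p_l$, and

$$p_{l+1}=p_l(1-4^l\lambda p_l)\le\frac{p_l}{1+4^l\lambda p_l}\le\frac1{1+4^l\lambda}.$$

This gives the bound on $P_F=p_r$. Finally, a segment of $F^q$ consists of final segments and whole copies of words $C(l,1)$, each contributing at most $1$, followed by one segment of such a word. $\square$

Let $W_0$ be empty. For $1\le j\le J$, write $(c_1,\dots,c_{a-1})=F^q/\lambda_{j-1}$ and set

$$W_j=W_{j-1}\,c_1\,W_{j-1}\,c_2\cdots W_{j-1}\,c_{a-1}\,W_{j-1}. \tag{2.2}$$

Each $W_j$ is an initial segment of $W_J$, so we may write $W_j=(h_1,\dots,h_{a^j-1})$. Let $\ell(i)$ be the largest $l$ such that $a^l$ divides $i$, with $\ell(0)=\infty$. Then

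$$h_1=\frac1{\lambda_0},\qquad 0<h_i\le\frac1{4\lambda_{\ell(i)+1}}=\frac{b^2}{4\lambda_{\ell(i)}}. \tag{2.3}$$

The sum $\omega_j$ of the entries of $W_j$ satisfies $\mu_j\omega_j=ab^{-2}\mu_{j-1}\omega_{j-1}+(1-b^{-2})/3$. Hence

$$\tfrac14\le\mu_j\omega_j\le1\qquad(1\le j\le J). \tag{2.4}$$

Define $\beta$ by $a^\beta=b^2$, so that $\beta\in[3/2,2]$, and put

$$\Lambda(d)=\lambda_0d^{-\beta},\qquad P_{ik}(\lambda)=\prod_{i<l<k}(1-h_l\lambda).$$

Note that $\Lambda(a^l)=\lambda_l$.

**Lemma 2.2.** *Let $1\le j\le J$, $\mu=\mu_j$ and $\lambda\in[-\mu,1]$. For $0\le i<k\le a^j$,*

$$(\lambda+2\mu)|P_{ik}(\lambda)|\le b^9\Big[\Lambda(k-i)+\sum_{i<l<k}\Lambda(l-i)\,h_l\,\Lambda(k-l)\Big]. \tag{2.5}$$

*Moreover, $P=P_{W_j}$ satisfies $|P|\le1$ on $[0,1]$ and $1+\omega_j|\lambda|\le P(\lambda)\le e$ on $[-\mu,0]$, and*

$$(\lambda+2\mu)\,\frac{1-P(\lambda)^2}{\lambda}\ge\frac12, \tag{2.6}$$

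*where the quotient is extended by continuity at $0$.*

*Proof.* Suppose first that $\lambda\le\lambda_j$. If $\lambda\ge0$, all factors lie in $[0,1]$. If $\lambda<0$, their product is at most $e^{\mu\omega_j}\le e$. Since $\lambda+2\mu\le3\lambda_j\le3\Lambda(k-i)$, we obtain (2.5). The bounds on $P$, and (2.6), follow from (2.4) together with

$$P(\lambda)\ge1+\omega_j|\lambda|\quad(\lambda\le0),\qquad 0\le P(\lambda)\le\frac1{1+\omega_j\lambda}\quad(0\le\lambda\le\lambda_j).$$

Now suppose that $\lambda_r<\lambda\le\lambda_{r-1}$, where $1\le r\le j$. Then $\lambda+2\mu\le3\lambda$. Call an index $l\in(i,k)$ a *cut* if $\ell(l)\ge r$. Each cut contributes to $|P_{ik}|$ a factor of at most $\max[1,h_l\lambda]\le b^{2J}$.

The cuts split the remaining entries into pieces, each a segment of a copy of $W_r$. Within a piece, the entries with $\ell(l)\le r-2$ contribute factors in $[0,1]$, and the others form a segment of $F^q/\lambda_{r-1}$. Since $\lambda/\lambda_{r-1}\in(b^{-2},1]$, Lemma 2.1 shows that a piece contributes at most $b^2$. A complete copy of $W_r$ contributes at most $(4/5)^q\le b^{-6J}$.

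If there are two or more cuts, all pieces but the two outer ones are complete. Thus $|P_{ik}|\le b^{4-2J}$, and

$$3\lambda|P_{ik}|\le3b^4\lambda_J\le3b^4\Lambda(k-i).$$

If there is at most one cut $l$, then $k-i\le2a^r$, so $\lambda\le4b^2\Lambda(k-i)$. Therefore

$$3\lambda|P_{ik}|\le3\lambda b^4(1+h_l\lambda)\le48b^8\big[\Lambda(k-i)+h_l\Lambda(k-i)^2\big],$$

where the terms in $h_l$ are absent if there is no cut. As $\Lambda$ is decreasing, (2.5) holds in both cases.

For the whole word $W_j$, all pieces are complete and outnumber the cuts. Hence $|P|\le b^{-6J}$, which gives the remaining assertions. $\square$

The next estimate controls repeated perturbations of the factors $1-h_l\lambda$. Let $\gamma=b^{-3}$. A *chain* from $i$ to $k$ is a sequence $i=i_0<i_1<\dots<i_{r+1}=k$ with $r\ge0$ interior nodes. Its *weight* is

$$(2\gamma)^r\prod_{s=1}^rh_{i_s}\prod_{s=0}^r\Lambda(i_{s+1}-i_s).$$

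The total weight $X_k$ of the chains from $0$ to $k$ can be computed from

$$X_k=\Lambda(k)+2\gamma\sum_{0<i<k}X_ih_i\Lambda(k-i). \tag{2.7}$$

**Lemma 2.3.** *For $1\le j\le J$, we have $X_{a^j}\le2\lambda_j$ and $\sum_{0<k<a^j}h_kX_k\le b^3$.*

*Proof.* For $0\le i<k\le a^j$, let $I(i,k)$ be the set of indices $l\in(i,k)$ with $\ell(l)\le\min[\ell(i),\ell(k)]$. One of $l-i$ and $k-l$ is at least $(k-i)/2$, so

$$\Lambda(l-i)\Lambda(k-l)\le4\Lambda(k-i)\big[\Lambda(l-i)+\Lambda(k-l)\big].$$

If $l\in I(i,k)$ and $\ell(l)=s$, then both $l-i$ and $k-l$ are positive multiples of $a^s$. By (2.3), the sum of $h_l\Lambda(l-i)$ over these $l$ is at most $\frac14b^2\zeta(\beta)\le b^2$, where $\zeta$ is the Riemann zeta function. The same holds for $h_l\Lambda(k-l)$. There are at most $J$ values of $s$, so

$$\sum_{l\in I(i,k)}\Lambda(l-i)h_l\Lambda(k-l)\le8Jb^2\Lambda(k-i).$$

Let $Y(i,k)$ be the total weight of the chains from $i$ to $k$ whose interior nodes lie in $I(i,k)$. Splitting a chain at an interior node with maximal $\ell$ gives

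$$Y(i,k)\le\Lambda(k-i)+2\gamma\sum_{l\in I(i,k)}Y(i,l)\,h_l\,Y(l,k).$$

Since $64Jb^2\gamma\le1$, induction on $k-i$ yields $Y(i,k)\le2\Lambda(k-i)$. In particular, $X_{a^j}=Y(0,a^j)\le2\lambda_j$. The second bound follows from (2.7) with $k=a^j$, because $\Lambda(a^j-i)\ge\lambda_j$. $\square$

We may thus define a probability distribution on the positions of $W_j$ by

$$w_{j,k}=\frac{h_kX_k}{\sum_{0<i<a^j}h_iX_i},\qquad\text{and then}\qquad h_kX_k\le b^3w_{j,k}. \tag{2.8}$$

## 3 Stability under relative changes of the Hessian

Fix $j\in\{1,\dots,J\}$ and write $\mu=\mu_j$ and $P=P_{W_j}$. Given a symmetric matrix $H$ with spectrum in $[-\mu,1]$, set

$$A=H+2\mu I,\qquad\|v\|_+=\|A^{1/2}v\|,\qquad\|v\|_-=\|A^{-1/2}v\|,\qquad\eta=b^{-46}.$$

We shall use the inequalities $\mu I\preceq A\preceq3I$ and $-A\preceq H\preceq A$.

**Lemma 3.1.** *Suppose that $\|A^{-1/2}(H_i-H)A^{-1/2}\|\le\eta$ for $0<i<k$, where $1\le k\le a^j$. Let $\Pi_k=(I-h_{k-1}H_{k-1})\cdots(I-h_1H_1)$. Then*

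$$\|A^{1/2}\Pi_kA^{1/2}\|\le b^{12}X_k,\qquad\|A^{1/2}(\Pi_k-P_{0k}(H))A^{1/2}\|\le b^{-19}X_k. \tag{3.1}$$

*For $k=a^j$ and every vector $v$, it follows that*

$$\|\Pi_kv\|_+\le b^{13}\mu\|v\|_-,\qquad\|(\Pi_k-P(H))v\|_\pm\le b^{-18}\|v\|_\pm. \tag{3.2}$$

*Proof.* Write $H_i=H+A^{1/2}E_iA^{1/2}$ and expand the product. Then $A^{1/2}\Pi_kA^{1/2}$ is the sum, over all chains from $0$ to $k$, of

$$AP_{i_rk}(H)\,(-h_{i_r}E_{i_r})\,AP_{i_{r-1}i_r}(H)\cdots(-h_{i_1}E_{i_1})\,AP_{0i_1}(H). \tag{3.3}$$

By (2.5),

$$\|AP_{ii'}(H)\|\le b^{12}\Big[\Lambda(i'-i)+\gamma\sum_{i<l<i'}\Lambda(l-i)h_l\Lambda(i'-l)\Big].$$

Insert this bound in (3.3), and note that $\eta b^{12}=b^{-31}\gamma$. The norm of (3.3) is then at most $b^{12}b^{-31r}$ times a sum over the chains obtained by inserting at most one new node in each gap. A chain with $r'$ interior nodes appears in this sum with $2^{-r'}$ times its weight, and it arises from at most $2^{r'}$ original chains.

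Summing over all original chains gives the first bound in (3.1). The term with $r=0$ is $A^{1/2}P_{0k}(H)A^{1/2}$, so summing over $r\ge1$ gives the second. Finally, (3.2) follows from $X_{a^j}\le2q\mu\le b\mu$ and $\mu\|v\|_-\le\|v\|_+$. $\square$

We now turn to the objective function, for which we assume

**AS.1** $f$ is three times continuously differentiable and bounded below by $f_{\rm low}$. Its gradient and third derivative are Lipschitz continuous on $\mathbb R^n$, in the Euclidean operator norms, with constants $L_1>0$ and $L_3>0$.

Replacing $f(x)$ by $L_3L_1^{-2}f(\sqrt{L_1/L_3}\,x)$, we may and do assume that $L_1=L_3=1$.

Fix a point $y$. Let $H=\nabla^2f(y)$, and let $T[s]$ be the symmetric matrix $\nabla^3f(y)[s,\cdot,\cdot]$. Taylor's theorem gives, for all $x$ and $s$,

$$\|\nabla^2f(y+s)-H-T[s]\|\le\tfrac12\|s\|^2, \tag{3.4}$$

$$f(x+s)+f(x-s)\le2f(x)+s^T\nabla^2f(x)s+\tfrac1{12}\|s\|^4. \tag{3.5}$$

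Taking $\|s\|=2$ in (3.4) shows that $\|T[s]\|\le2\|s\|$ for all $s$.

If $H\succeq-\mu I$, define the seminorm $|s|_T=\|A^{-1/2}T[s]A^{-1/2}\|$ and the convex set

$$\mathcal K=\big\{x:\ |x-y|_T\le\eta/2,\ \ \|x-y\|^2\le\eta\mu\big\}.$$

By (3.4),

$$\|A^{-1/2}(\nabla^2f(x)-H)A^{-1/2}\|\le\eta\qquad\text{for all }x\in\mathcal K. \tag{3.6}$$

A *pass* of $W_j$ from $z$ is the sequence defined by $x_1=z$ and $x_{k+1}=x_k+s_k$, where $s_k=-h_kg(x_k)$ for $0<k<a^j$.

**Lemma 3.2.** *Suppose that AS.1 holds and $H\succeq-\mu I$. Consider a pass from $z$, and write $G=\|g(z)\|_-$. If $k<a^j$ and $x_1,\dots,x_k\in\mathcal K$, then*

$$\|s_k\|_+\le b^{15}w_{j,k}\,G. \tag{3.7}$$

*If the whole pass lies in $\mathcal K$, its last point $z'$ satisfies*

$$\|g(z')\|_-\le3G,\qquad\|g(z')\|\le b^{13}\mu^{1/2}G,\qquad f(z')\le f(z)-\tfrac15G^2. \tag{3.8}$$

*Proof.* We have $g(x_{i+1})=(I-h_iH_i)g(x_i)$, where $H_i$ is the mean Hessian on $[x_i,x_{i+1}]$. By (3.6) and the convexity of $\mathcal K$, Lemma 3.1 applies, and $g(x_k)=\Pi_kg(z)$. Thus (3.7) follows from (3.1) and (2.8). The first two bounds in (3.8) follow from (3.2) and $\|P(H)\|\le e$.

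For the last bound, put $D=z'-z$ and

$$D_0=-\sum_kh_kP_{0k}(H)g(z)=-Q(H)g(z),\qquad\text{where }\lambda Q(\lambda)=1-P(\lambda).$$

By (3.1) and Lemma 2.3, $\|D\|_+\le b^{15}G$ and $\|D-D_0\|_+\le b^{-16}G$. Let $\varphi(d)=g(z)^Td+\frac12d^THd$. From (2.6),

$$\varphi(D_0)=-\tfrac12\,g(z)^TQ(H)\big(I+P(H)\big)g(z)\le-\tfrac14G^2.$$

Since $\nabla\varphi(D_0)=P(H)g(z)$, we also have $\varphi(D)-\varphi(D_0)\le(eb^{-16}+b^{-32})G^2$. Finally, (3.6) gives

$$f(z')-f(z)\le\varphi(D)+\tfrac12\eta\|D\|_+^2\le\varphi(D)+b^{-16}G^2.$$

These three inequalities give the result. $\square$

We also need to choose $j$ to suit the point $y$. Given $\sigma\in(0,1)$, call $j\in\{1,\dots,J\}$ *admissible* if

$$H\succeq-\mu_jI\qquad\text{and}\qquad g(y)^T(H+2\mu_jI)^{-1}g(y)\le\sigma^2\mu_j^2.$$

Since $\mu_1=1$, the index $1$ fails to be admissible only if $\|g(y)\|>\sigma$.

Suppose that $j<J$ is the largest admissible index and that $H\succeq-\mu_{j+1}I$. Then the gradient condition fails for $j+1$. Since $H+2\mu_jI\preceq2b^2(H+2\mu_{j+1}I)$, we obtain, with $\mu=\mu_j$,

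$$\|g(y)\|_-^2\ge\frac{\sigma^2\mu^2}{2b^6}. \tag{3.9}$$

## 4 Fast convergence of perturbed steepest descent

Let $N=b^4$ and $\sigma_m=b^{-100(M+1-m)}$, and let $\rho>0$ be the perturbation radius. The algorithm starts from $x_0$ and repeats the following round.

> **One round.** Let $y_1$ be the best point found so far. For $m=1,\dots,M$, perform the following *stage*.
>
> 1. Draw independently $j$ uniformly from $\{1,\dots,J\}$, $\nu$ uniformly from $\{0,\dots,N\}$, a uniform sign $\pm$, and a vector $\xi$ uniformly from the ball of radius $\rho$ about the origin. Then draw $k\in\{1,\dots,a^j-1\}$ with probability $w_{j,k}$.
> 2. From $y_m+\xi$, apply (1.1) with the stepsizes
> $$W_j^{\,\nu},\ \ h_1,\dots,h_{k-1},\ \ \pm\frac{h_k}{2b^{15}\sigma_mw_{j,k}}.$$
> Call the final point $y_{m+1}$.

The function and its gradient are evaluated at every point generated, and "best" means having the smallest value of $f$. Function values are used for nothing else. We call the last step of a stage the *jump*.

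**Theorem 4.1.** *For every $\tau>0$ there are positive constants $c$, $\kappa$ and $\epsilon_0$, depending only on $\tau$, with the following property. Suppose that AS.1 holds with $L_1=L_3=1$, that $0<\epsilon\le\epsilon_0$, and that*

$$n\exp(-\epsilon^{-c})\le\rho\le\epsilon^2. \tag{4.1}$$

*Then the expected number of evaluations of $f$ and $g$ before the algorithm generates a point $x$ with*

$$\|g(x)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq-\epsilon^{2/3}I \tag{4.2}$$

*is at most*

$$\kappa\,\big(1+f(x_0)-f_{\rm low}\big)\,\epsilon^{-5/3-\tau}.$$

For general Lipschitz constants, the leading term becomes $L_1^{1/2}L_3^{1/6}(f(x_0)-f_{\rm low})\epsilon^{-5/3}$, multiplied by $\kappa(L_1^{3/2}L_3^{-1/2}/\epsilon)^\tau$. The algorithm can test the first condition in (4.2), but it does not certify the second.

By (2.1) and $M\ge101$, condition (4.1) implies that

$$n/\rho\le e^b\qquad\text{and}\qquad\rho\le b^{-10}\sigma_1^2\mu_J^2. \tag{4.3}$$

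Let $\Psi_m(y)$ be the expected value of $f(y)-\min f$ when $y_m=y$. Here the minimum is over $y$ and all points generated in stages $m,\dots,M$. We call this nonnegative difference the *gain*. Define

$$t(y)=\max\big[\mu_J,\,-\lambda_{\min}(\nabla^2f(y))\big],\qquad t_1=\mu_J,\qquad t_{m+1}=\frac{b^{-67}t_m}{\sigma_m}.$$

Then $t(y)\le1$ for every $y$, and $t_m>\mu_J$ for $m\ge2$. Moreover,

$$t_{M+1}=b^{\,2+48M^2-17M}>1. \tag{4.4}$$

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $1\le m\le M+1$ and $t(y)\ge t_m$. Then at least one of the following holds.*

- *$\Psi_m(y)\ge b^{-13}\sigma_m^2\,t(y)^2$.*
- *$m=1$, and the first stage from $y$ generates a point satisfying (4.2) with probability at least $1/(4J)$.*

*Proof.* We use backward induction on $m$. For $m=M+1$, no $y$ satisfies the hypothesis, by (4.4). Let $m\le M$ and write $\sigma=\sigma_m\le b^{-100}$.

If no index is admissible at $y$, then $\|g(y)\|>\sigma$. With probability at least $\frac12$ we have $\nu\ge1$, and the first stepsize is then $1/\lambda_0\le1$. By (4.3), the value of $f$ after this step is at most

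$$f(y)+\rho\|g(y)\|+\tfrac12\rho^2-\frac{(\|g(y)\|-\rho)^2}{2\lambda_0}\le f(y)-b^{-3}\sigma^2.$$

This suffices, because $t(y)\le1$.

Otherwise, let $j$ be the largest admissible index and use the notation of Section 3. Then $\mu=\mu_j\ge t(y)$ and $\|g(y)\|_-\le\sigma\mu$. For a given $\xi$, put $z_0=y+\xi$. By (4.3), $z_0\in\mathcal K$ and

$$|\xi|_T\le\frac\eta4,\qquad f(z_0)\le f(y)+2\rho,\qquad\|g(z_0)-g(y)\|_-\le b^{-10}\sigma\mu. \tag{4.5}$$

Consider $N$ consecutive passes of $W_j$ from $z_0$, ending at $z_1,\dots,z_N$. Call a pass *active* if its starting point $z$ has $\|g(z)\|_-\ge b^{-4}\sigma\mu$. We follow this trajectory until the first of three events occurs:

(a) an active pass is completed within $\mathcal K$;

(b) an iterate leaves $\mathcal K$;

(c) all $N$ passes are completed within $\mathcal K$, none of them active.

This divides the values of $\xi$ into three classes.

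By (4.5) and (3.8), every pass begun before we stop starts with $\|g\|_-\le2\sigma\mu$. By (3.7), every step $s$ that we follow, at position $k$ in its pass, therefore satisfies

$$\|s\|_+\le2b^{15}\sigma\mu\,w_{j,k}. \tag{4.6}$$

Hence every iterate $x$ up to and including the last one satisfies

$$\|x-y\|_+\le2\rho+2Nb^{15}\sigma\mu\le b^{-80}\mu,\qquad\|x-y\|^2\le b^{-160}\mu. \tag{4.7}$$

*Class (a).* By (3.8), no completed pass increases $f$, and the active one decreases it by at least $\frac15b^{-8}\sigma^2\mu^2$. By (4.3) and (4.5), the gain is at least $\frac1{10}b^{-8}\sigma^2\mu^2$ whenever the stage draws this $j$ and $\nu=N$. That happens with probability $1/(J(N+1))$. The expected gain given $\xi$ is therefore at least $2b^{-13}\sigma^2\mu^2$.

*Class (b).* By (4.7), the trajectory can leave $\mathcal K$ only through the constraint on $|\cdot|_T$. The steps up to and including the exit therefore satisfy $\sum|s|_T\ge\eta/4$.

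Suppose that the stage draws this $j$. It selects position $k$ of pass $\nu+1$ with probability $w_{j,k}/(N+1)$. It then replaces the step $s$ at that position by $\pm d$, where

$$d=\frac{s}{2b^{15}\sigma w_{j,k}}.$$

Set $Z=|d|_T$ if $s$ is one of the steps up to and including the exit, and $Z=0$ otherwise. Averaging over $\nu$ and $k$ gives

$$\mathbb E\,Z\ge\frac{\eta}{8b^{15}\sigma(N+1)}\ge2Z_0,\qquad\text{where }Z_0=\frac{b^{-66}}\sigma\ge b^{34}. \tag{4.8}$$

Consider a choice of $\nu$ and $k$ for which $u=Z/Z_0\ge1$, and let $x\in\mathcal K$ be the origin of the jump. We claim that at least one of the two signs has expected gain at least $u\mu^2$.

By (4.6), $\|d\|_+\le\mu$ and $\|d\|^2\le\mu$. The Hessian is at most $2A$ on $\mathcal K$, so (4.7) gives

$$f(x)\le f(y)+\|g(y)\|_-\|x-y\|_++\|x-y\|_+^2\le f(y)+\mu^2.$$

Then (3.5) yields

$$f(x+d)+f(x-d)\le2f(y)+5\mu^2.$$

If one of these two values is at most $f(y)-u\mu^2$, the claim holds. Otherwise both are at most $f(y)+(u+5)\mu^2$.

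In the latter case, choose the sign and a vector $v$ with $\|v\|_+=1$ such that $v^TT[\pm d]v=-Z$, and let $y'=x\pm d$. We have $\|y'-y\|\le2\sqrt\mu$ and $\|v\|^2\le1/\mu$. Thus (3.4) gives

$$v^T\nabla^2f(y')v\le1+\tfrac12\eta-Z+2\le-\tfrac12Z.$$

Consequently,

$$t(y')\ge\tfrac12Z\mu\ge\frac{b^{-67}t_m}{\sigma}=t_{m+1}.$$

For $m=M$ this is impossible. For $m<M$, the induction hypothesis and $\sigma_{m+1}=b^{100}\sigma$ give

$$\Psi_{m+1}(y')\ge\tfrac14b^{-13}\sigma_{m+1}^2u^2Z_0^2\mu^2=\tfrac14b^{55}u^2\mu^2\ge(2u+5)\mu^2.$$

Subtracting the possible increase $f(y')-f(y)\le(u+5)\mu^2$ proves the claim.

By (4.8), $\mathbb E[u\mathbf 1_{u\ge1}]\ge1$. Taking into account the draws of $j$ and of the sign, the expected gain given $\xi$ is at least $\mu^2/(2J)\ge2b^{-13}\sigma^2\mu^2$.

If class (c) has probability at most $\frac12$, the estimates for (a) and (b) give the first conclusion of the lemma. It remains to examine class (c).

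*Class (c) with $j=J$.* Here $t(y)=\mu_J$, so $m=1$. By (3.8) and (3.6),

$$\|g(z_1)\|\le2b^{13}\sigma\mu_J^{3/2}\le\epsilon,\qquad\nabla^2f(z_1)\succeq H-\eta A\succeq-2\mu_JI\succeq-\epsilon^{2/3}I.$$

The stage generates $z_1$ whenever it draws $j=J$ and $\nu\ge1$. If class (c) has probability above $\frac12$, the second conclusion of the lemma follows.

*Class (c) with $j<J$.* If $H\succeq-\mu_{j+1}I$, then (3.9) and (4.5) show that the first pass is active, so the class is empty.

Otherwise $\lambda_{\min}(H)<-\mu/b^2$. Let $v$ be a corresponding unit eigenvector. The polynomial $P$ is decreasing on the negative axis, so Lemma 2.2 and (2.4) give

$$p:=\|P(H)\|=P(\lambda_{\min}(H))\ge1+\frac1{4b^2}.$$

Suppose that $\xi$ and $\xi+\delta v$ both belong to class (c). At each step, the difference between their trajectories is multiplied by $I-h_iH_i$, where $H_i$ is the mean Hessian on a line segment in $\mathcal K$. By (3.2), each pass multiplies the difference by a matrix within $b^{-18}$ of $P(H)$, in the operator norm induced by $\|\cdot\|_+$. The product of these $N$ matrices is within

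$$(p+b^{-18})^N-p^N\le\tfrac12p^N$$

of $P(H)^N$. The final difference therefore has $\|\cdot\|_+$ norm at least $\frac12p^N|\delta|\sqrt\mu$. By (4.7), this norm is at most $\mu\le1$. Hence $|\delta|\le2p^{-N}\le2e^{-b^2/5}$.

Thus class (c) meets every line parallel to $v$ in a set of diameter at most $2e^{-b^2/5}$. The ratio of the volumes of the unit balls in $\mathbb R^{n-1}$ and $\mathbb R^n$ is at most $\sqrt n$. By (4.3), class (c) has probability at most

$$2e^{-b^2/5}\sqrt n/\rho\le\tfrac12.$$

This completes the induction. $\square$

*Proof of Theorem 4.1.* Put $\Delta=f(x_0)-f_{\rm low}$ and $\theta=b^{-13-200M}\mu_J^2$. Every point $y$ has $t(y)\ge t_1$. By Lemma 4.2 with $m=1$, each round therefore satisfies, conditionally on the past,

$$\frac{\mathbb E[\text{decrease of the best value}]}{\theta}+4J\,\mathrm{Prob}[\text{the round generates a point satisfying (4.2)}]\ge1.$$

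Sum this inequality over the rounds up to and including the first that generates such a point. The decreases add up to at most $\Delta$, and the event in the second term occurs at most once. The expected number of rounds is thus at most $\Delta/\theta+4J$.

A round generates at most

$$M(N+1)a^J\le b^{J+5}=b^6\mu_J^{-1/2}$$

points. The expected number of evaluations is therefore at most

$$1+(1+\Delta)\,b^{200M+19}\mu_J^{-5/2}.$$

By (2.1), $\mu_J^{-1}\le4^{2J}\epsilon^{-2/3}$ and $b\le4\epsilon^{-c}$. Since $(200M+19)c\le67/(M-1)\le\tau$, the theorem follows. $\square$

## 5 The convex case

When $f$ is convex, the relative change of the Hessian is controlled automatically. Neither perturbations nor jumps are then needed. We assume

**AS.2** $f$ is convex with a minimizer $x_*$, and $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$.

A round now consists of a single pass of $W_J$ from the best point found so far. This method is deterministic and all its stepsizes are positive.

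**Theorem 5.1.** *Suppose that AS.1 holds with $L_1=L_3=1$ and that AS.2 holds. For every $\tau>0$ and all sufficiently small $\epsilon$, this method finds a point with $f(x)-f(x_*)\le R\epsilon$ in $O(\epsilon^{-2/3-\tau})$ evaluations. The implied constant depends only on $\tau$, $R$ and $f(x_0)-f(x_*)$.*

*Proof.* Consider a round starting from $y$, and take $\sigma=b^{-62}$. If no index is admissible, the first step decreases $f$ by at least $\sigma^2/(2\lambda_0)\ge b^{-131}$.

Otherwise, let $j$ be the largest admissible index and $\mu=\mu_j$. For a unit vector $v$, convexity and (3.4) give

$$0\preceq\nabla^2f(y\pm\sqrt\mu\,v)\preceq A\pm\sqrt\mu\,T[v].$$

This observation is also used by Nesterov (2021). It implies that $|s|_T\le\|s\|/\sqrt\mu\le\|s\|_+/\mu$ for all $s$.

The round begins with a pass of $W_j$, because $W_j$ is an initial segment of $W_J$. By (3.7) and induction, the iterates of this pass satisfy $\|x-y\|_+\le b^{-47}\mu$ and so remain in $\mathcal K$. By (3.8), its last point $z'$ has $f(z')\le f(y)$ and $\|g(z')\|\le\mu^{3/2}$. Hence

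$$f(z')-f(x_*)\le R\mu^{3/2}.$$

If $j=J$, the required accuracy has been reached. If $j<J$, then (3.8) and (3.9) give $f(y)-f(z')\ge b^{-131}\mu^2$.

Let $\delta_i$ be the gap between the best value and $f(x_*)$ after $i$ rounds. We have shown that, as long as $\delta_{i+1}>R\epsilon$,

$$\delta_i-\delta_{i+1}\ge b^{-131}\min\big[1,(\delta_{i+1}/R)^{4/3}\big].$$

For $t\ge R\epsilon$, at most $1+b^{131}t\max[1,(R/t)^{4/3}]$ rounds can therefore end with a gap in $(t,2t]$. Summing over $t=2^rR\epsilon\le\delta_0$ gives $O(b^{131}\epsilon^{-1/3})$ rounds. Each costs at most $a^J\le b^2\mu_J^{-1/2}$ evaluations, and $133c\le\tau$. $\square$

## 6 Conclusions

We have shown that momentum is not needed to approach the optimal first-order exponent for nonconvex functions with Lipschitz gradients and third derivatives. In dimension below $\exp(\epsilon^{-c})$, steepest descent with random signed stepsizes, tiny perturbations and restarts from the best point reaches an approximate second-order critical point after an expected $O(\epsilon^{-5/3-\tau})$ evaluations.

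The randomized lower bound quoted in Section 1 holds in polynomial dimension, which (4.1) allows. The exponent $5/3$ therefore cannot be improved. In this perturbed form, steepest descent is as efficient as any first-order method up to the factor $\epsilon^{-\tau}$. The constants in our proof are extremely large, and the algorithm is not proposed for practical use.

Two questions remain open. The first is whether the loss $\epsilon^{-\tau}$ can be removed. The second is whether the exponent $5/3$ can be reached for first-order critical points of nonconvex functions without perturbations, or with positive stepsizes only. Our proof uses perturbations to excite the negative curvature that a jump exposes. It uses both signs because the Hessian may only increase in the forward direction.
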